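# The Freezing Temperature of Deterministic Fokker–Planck Transport

Claude

*Autonomous unpublished manuscript*

### With a Lower Bound for Simulated Annealing in a Double Well

**Abstract.** Deterministic Fokker–Planck transport drives $J$ particles by the difference between the target score and the score of their Gaussian kernel density estimate. Simulated annealing has been proposed to correct its mode weights. We prove a limit to this remedy for targets $e^{-\beta U}$, where $U$ is a one-dimensional double well with minimal values $0$ and $D$ and barrier level $H>3D$, and for bandwidths $J^{-o(1)}\le h\le(\log J)^{-4}$. Suppose that a cooling schedule converges at a fixed fraction, at least $1/3$, of $\beta_c=(\log J)/H$ and then stays a fixed factor above $\beta_c$. The shallow mode then keeps a fraction at least $J^{-D/H}$ of the particles forever. This exponent is optimal for such schedules and can be arbitrarily small. The proof rests on a weighted energy inequality. For large $\beta$, in every dimension and at every bandwidth, it also shows that particles climb at most $O(\log J/\beta)$ along a slope without critical points. In dimension one the sharp constant is $1$ for narrow kernels and $2$ for wider ones.

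**Keywords.** sampling • particle flow • kernel density estimation • simulated annealing • metastability

**Mathematics Subject Classification.** 65C05 • 65C35 • 62G05

## 1 Introduction

A sampler for a multimodal density must find the modes and give each its correct weight. Both tasks require mass to pass through regions of low probability. A Langevin particle achieves this by waiting for a rare fluctuation. A deterministic ensemble has no such mechanism, and a particle moves uphill only when others push it.

We study this effect for the dynamics of Klebanov (2024). For a potential $U$ and an inverse temperature $\beta(t)$, it reads

$$\dot X_i=-\nabla U(X_i)-\beta(t)^{-1}\nabla\log\hat\rho(X_i),\qquad \hat\rho=\frac1J\sum_{j=1}^J\mathcal N(X_j,h^2I).\tag{1.1}$$

Its limits are called *KDE points*. That paper reports super-root-$n$ accuracy for them, and also observes that they can misjudge mode weights. Its Section 7 proposes a ladder of temperatures, for instance with ratio three, with each stage run to convergence. The analysis of this procedure and the choice of an optimal schedule are left open.

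We prove two results. Both hold for unlimited running time.

> **(A) In a double well, annealing has error exponent $D/H$.**

Let $d=1$, let $U$ have minimal values $0<D$ and barrier level $H>3D$, and let $J^{-o(1)}\le h\le(\log J)^{-4}$. Consider a ladder of fixed multiples of $\beta_c=(\log J)/H$, with ratios at most three, that starts below $\beta_c$, ends above it, and has no rung at $\beta_c$. Assume that its last stage below $\beta_c$ converges. Then (Theorem 6.2, Corollary 6.3):

- The fraction of particles in the shallow well never again falls below $J^{-D/H}$, although the correct weight is $o(J^{-D/H})$.
- The error is therefore larger than the Monte Carlo error $J^{-1/2}$, and its exponent can be arbitrarily small.
- Ladders with a rung just below $\beta_c$ come arbitrarily close to this exponent.

> **(B) Barriers are paid for in particles.**

For large $\beta$, on a slope without critical points, no particle rises more than the following amount above the highest starting level (Theorem 5.1).

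| Bandwidth | Dimension | Maximal gain in $U$ |
|---|---|---|
| any | any | $O(\log J/\beta)$ |
| $h\ll\beta^{-1}$ | $d\le3$ | $(1+o(1))\log(2J)/\beta$ |
| $\beta^{-1}\ll h\ll\beta^{-1/2}$ | any | $(2+o(1))\log(2J)/\beta$ |

In dimension one, equilibria attain both constants in the long-time form of this bound. Thus a wider kernel can hold a particle twice as high as the Gibbs density suggests.

Convergence of (1.1) is a standing assumption of Klebanov (2024), and we do not prove it. Result (A) needs it for one stage only. It holds without that assumption if the stage is replaced by an exact sample. The result concerns targets whose barrier exceeds $\log J$, so it does not exclude a faster asymptotic rate for a fixed target.

Sections 2 and 3 cover earlier work and notation. Section 4 introduces the weighted energy, Section 5 treats heights and equilibria, and Section 6 treats annealing. Section 7 lists open questions, and Appendix A contains the longer proofs.

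## 2 Related Work

The KDE velocity field appears in particle-based variational inference (Liu et al., 2019) and, with Gaussian kernels, in drifting models (Deng et al., 2026). The dissipation theorems of Klebanov (2024) concern one instant and a bandwidth that depends on the current state. Balasubramanian (2026) bounds time-averaged residual velocities for finitely many particles, under regularity and stability assumptions along the trajectory. Neither result controls mode weights over infinite time.

Scores are known to be insensitive to the weights of separated modes (Wenliang and Kanagawa, 2020). Gretton et al. (2026) compute an exponentially small velocity for two wrongly weighted atoms, and point out that the field is not the Wasserstein gradient of the smoothed Kullback–Leibler divergence. McBride et al. (2026) report that finite deterministic ensembles stall on multimodal targets. Annealing was proposed for Stein variational gradient descent by D'Angelo and Fortuin (2021), and Crucinio and Pathiraja (2026) study its limitations for gradient flows. We know of no earlier finite-particle error exponent for annealing with (1.1).

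For stochastic annealing, sufficiently slow cooling succeeds (Hajek, 1988), and the best error is a power of the running time (Huse and Fisher, 1986; Catoni, 1992). The picture of a weight that freezes during cooling is that of Huse and Fisher. Here the ensemble size takes the place of time. We also borrow exponentially weighted $L^2$ estimates from Agmon (1982) and Davies (1987), and saturated equilibria from population dynamics (Hofbauer, 1990).

## 3 Preliminaries and Notation

Throughout, $U\in C^2(\mathbb R^d)$ has minimum $0$ and satisfies $|\nabla U|\le G$ and $\|\nabla^2U\|\le M$. We assume that $|\nabla U|$ is bounded away from zero outside a compact set. Write $\rho_\beta\propto e^{-\beta U}$ and $L=\log J$.

Schedules $\beta(t)$ are piecewise continuous and bounded below by a positive constant. They need not be monotone. For the target $\rho_{\beta_{\rm tar}}$, equation (1.1) is the tempered dynamics of Klebanov (2024) with relative inverse temperature $\beta/\beta_{\rm tar}$, up to a change of time scale.

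Set

$$z_{ij}=\frac{X_j-X_i}{h},\qquad k_{ij}=e^{-|z_{ij}|^2/2},\qquad P_{ij}=\frac{k_{ij}}{\sum_lk_{il}},\qquad \xi_i=\sum_jP_{ij}z_{ij}.$$

Then (1.1) becomes $\dot X_i=-\nabla U(X_i)-\xi_i/(\beta h)$.

Positive constants $c,C$ may change between occurrences. They do not depend on $J$, $h$, time or the configuration. In asymptotic statements, parameters such as $\alpha$ and $\lambda$ are fixed.

## 4 A Weighted Interaction Energy

Let $\Phi$ and $\nabla\Phi$ be Lipschitz, let $\gamma\ge1$, and put $\varepsilon=h\gamma$. Define

$$w_i=e^{\gamma\Phi(X_i)},\qquad E=\sum_{i,j}w_iw_jk_{ij},\qquad \nu_{ij}=\frac{w_iw_jk_{ij}}E,\qquad \nu_i=\sum_j\nu_{ij},\qquad Q_{ij}=\frac{\nu_{ij}}{\nu_i}.$$

We write $\langle f\rangle=\sum_i\nu_if_i$ and $\|f\|^2=\langle|f|^2\rangle$. Further, let

$$b_i=\varepsilon\nabla\Phi(X_i),\qquad \zeta_i=\sum_jQ_{ij}z_{ij},\qquad S_i=\sum_jQ_{ij}z_{ij}z_{ij}^\top,\qquad(\mathcal K\phi)_i=\sum_jQ_{ij}(I-z_{ij}z_{ij}^\top)\phi_j .$$

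The next proposition holds for every configuration, however strongly it is clustered.

**Proposition 4.1.** *For all $a\in\mathbb R^J$, $\delta\in(0,1]$ and index sets $\mathcal S$,*

$$\sum_{i,j}a_ia_jk_{ij}|z_{ij}|^2\le d\sum_{i,j}a_ia_jk_{ij},\tag{4.1}$$

$$\sum_{i,j}\nu_{ij}e^{(1-\delta)|z_{ij}|^2/2}\le\delta^{-d/2},\tag{4.2}$$

$$\nu(\mathcal S)\le E^{-1/2}\sum_{i\in\mathcal S}w_i.\tag{4.3}$$

*The operator $\mathcal K$ is self-adjoint on $L^2(\nu;\mathbb R^d)$, with spectrum in $[0,d+1]$.*

**Proof.** We have

$$e^{-\delta|z|^2/2}=(2\pi\delta)^{-d/2}\int e^{\mathrm i\omega\cdot z}e^{-|\omega|^2/2\delta}\,d\omega .$$

Summing against $w_iw_j$ and using $e^{-|\omega|^2/2\delta}\le e^{-|\omega|^2/2}$ gives (4.2). For $\delta=1$ the formula shows that $(k_{ij})$ is positive semidefinite, so (4.3) follows from Cauchy–Schwarz.

Differentiating twice shows that $(I-zz^\top)e^{-|z|^2/2}$ is a positive semidefinite matrix-valued kernel. Hence $\mathcal K\ge0$, and taking the trace gives (4.1). Finally, (4.1) with $a_i=w_i|\phi_i|$ yields

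$$\langle\phi\cdot\mathcal K\phi\rangle\le\sum_{i,j}\nu_{ij}(1+|z_{ij}|^2)|\phi_i||\phi_j|\le(d+1)\|\phi\|^2.\qquad\blacksquare$$

Since $\nu_{ij}$ is symmetric, every Lipschitz vector field $f$ satisfies

$$\langle\zeta\cdot f\rangle=-\tfrac12\sum_{i,j}\nu_{ij}z_{ij}\cdot\big(f(X_j)-f(X_i)\big),\qquad|\langle\zeta\cdot f\rangle|\le\tfrac12dh\operatorname{Lip}(f).\tag{4.4}$$

Moreover $\nabla_{X_i}E=2E\nu_i(b_i+\zeta_i)/h$. Along (1.1) we therefore obtain

$$\frac{\dot E}{2E}=-\gamma\langle\nabla\Phi\cdot\nabla U\rangle-\frac{\langle\zeta\cdot\nabla U\rangle}h+\frac{\Pi}{\beta h^2},\qquad\Pi:=-\langle(b+\zeta)\cdot\xi\rangle.\tag{4.5}$$

The term $\Pi$ measures how much the repulsion can raise the energy.

**Proposition 4.2.** *The following bounds hold, with constants depending on $d$ and on the Lipschitz constants of $\Phi$ and $\nabla\Phi$.*

1. *Always $\Pi\le C\varepsilon^2$.*
2. *If $\varepsilon\le1$, then $\Pi\le c_d\|b\|^2+C\varepsilon^{5/2}$, where $c_d=\max\{1,(d-1)^2/4\}$.*
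3. *If $\delta\in(0,\frac14)$, $\varepsilon\ge1$ and $h\varepsilon\operatorname{Lip}(\nabla\Phi)\le\delta$, then $\Pi\le\frac2{1-2\delta}\|b\|^2+C_\delta\varepsilon$.*

**Proof.** See Appendix A.1. ∎

## 5 The Effects of a Finite Ensemble

**Theorem 5.1.** *Let $\Omega$ be a union of components of $\{U<\ell_1\}$, where $\ell_1\le\infty$, and let $|\nabla U|\ge\chi>0$ on $\Omega\cap\{U\ge\ell_0\}$. Let $\beta(t)\ge\beta_0$ for all $t$. Fix $\theta>0$ as in one of the following cases:*

1. *$h$ is arbitrary, and $\theta\le\theta_0(d,G,M,\chi)$, a positive constant;*
2. *$h\beta_0$ is sufficiently small, and $\theta<1/c_d$;*
3. *$(h\beta_0)^{-1}$ and $h^2\beta_0$ are sufficiently small, and $\theta<1/2$.*

*There is $a>0$ such that, for all sufficiently large $\beta_0$, all $J$, and as long as the particles remain in $\Omega$,*

$$\max_jU(X_j(t))\le\max\Big\{\ell_0,\ \max_jU(X_j(0))-at\Big\}+\frac{\log(2J)}{\theta\beta_0}.\tag{5.1}$$

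*The thresholds and $a$ depend only on $d,G,M,\chi,\theta$. If the particles start in $\Omega$ and the right side is below $\ell_1$ at $t=0$, they never leave $\Omega$.*

**Proof.** Take $\Phi=U$, $\gamma=\theta\beta_0$ and $F=(\log E)/(2\gamma)$. Then

$$\max_jU(X_j)\le F\le\max_jU(X_j)+L/\gamma .$$

By (4.4) and (4.5),

$$\dot F\le-\|\nabla U\|^2+\frac{Md}{2\gamma}+\theta\,\frac{\max\{\Pi,0\}}{\varepsilon^2}.$$

If $F\ge\ell_0+\log(2J)/\gamma$, then (4.3) gives $\nu(U<\ell_0)\le1/2$, so $\|\nabla U\|^2\ge\chi^2/2$. Since $\|b\|=\varepsilon\|\nabla U\|$, the corresponding part of Proposition 4.2 gives $\dot F\le-a$ in each case. Integration proves (5.1). ∎

Suppose now that $d=1$ and $U$ has a single critical point. Then $\ell_0>0$ is arbitrary. For $L\asymp\beta\to\infty$, the long-time height is at most $(1+o(1))L/\beta$ in case 2 and $(2+o(1))L/\beta$ in case 3. The next two subsections show that neither constant can be reduced.

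### 5.1 Narrow kernels: equilibria fill wells to a level

For $d=1$, write $v=-U'-\beta^{-1}(\log\hat\rho)'$.

**Definition 5.2.** An equilibrium of (1.1) is *saturated* if $v'\le0$ at every position occupied by two or more particles.

Equilibria with pairwise distinct points, which are the KDE points of Klebanov (2024, Definition 5.1), are trivially saturated.

**Proposition 5.3.** *Let $d=1$. Saturated equilibria exist for all $J,h,\beta$. At constant $\beta$, the limit of every convergent trajectory with distinct initial positions is saturated.*

**Proof.** See Appendix A.2. ∎

Consider configurations in a fixed compact set, with $J\to\infty$. Pass to a subsequence along which $L^{-1}\log\#\{j:X_j\in I\}$ converges for every open interval $I$ with rational endpoints. Let $\varphi(x)$ be the infimum of these limits over $I\ni x$. We call $\varphi$ a *profile*.

A profile is upper semicontinuous, takes values in $\{-\infty\}\cup[0,1]$, and has maximum $1$. A finite covering argument gives, for continuous $\Psi$,

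$$L^{-1}\log\sum_jJ^{\Psi(X_j)}\to\max(\varphi+\Psi).\tag{5.2}$$

It also gives the corresponding upper bound when the sum and the maximum are restricted to a closed set.

**Theorem 5.4.** *Let $d=1$, $\beta/L\to\alpha\in(0,\infty)$, $hL\to0$ and $h=J^{-o(1)}$. Saturated equilibria remain in a fixed compact set, and each of their profiles has the following property. If $\varphi(x_0)>0$ and $\ell=U(x_0)+\varphi(x_0)/\alpha$, then*

$$\varphi=\alpha(\ell-U)\quad\text{on the component of }\{U<\ell\}\text{ containing }x_0 .$$

**Proof.** See Appendix A.3. ∎

We call such a component a *lake* and $\ell$ its *level*. A point with $\varphi=1$ lies in a lake of level at least $1/\alpha$. Saturated equilibria therefore reach the height $(1-o(1))L/\beta$.

### 5.2 Wider kernels: equilibria of twice the height

**Proposition 5.5.** *Let $d=1$, let $0$ be the only critical point of $U$, and let $U''(0)>0$. Let $h=\beta^{-p}$ with $1/2<p<1$, and let $\eta>0$. For all large $\beta$ there is an equilibrium with $L\asymp\beta$ and*

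$$\max_jU(X_j)\ge(2-\eta)L/\beta .$$

**Proof.** See Appendix A.4. ∎

The example is a chain of clusters, each held up by a much heavier one below it. It contains coincident particles, and we do not claim that it is stable.

## 6 Simulated Annealing

In this section $d=1$ and $U$ has exactly three critical points $x_-<0<x_+$, with

$$0=U(x_+)<D=U(x_-)<H=U(0),\qquad U''(0)<0 .$$

We let $J\to\infty$ with $J^{-o(1)}\le h\le L^{-4}$. The number of particles in the shallow well is

$$N(t)=\#\{j:X_j(t)<0\}.$$

Let $\Phi=U-H$ on $[x_-,x_+]$, and extend $\Phi$ continuously by constants.

Theorem 5.1 does not suffice here. At the moment of cooling, polynomially many particles may sit on the barrier, and a cluster may stay near its top for an arbitrarily long time. We must exclude that such particles sustain a slow current between the wells. The following theorem does so without any stationarity assumption.

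**Theorem 6.1.** *Let $1/H<\lambda<\alpha'$ and $0\le\sigma<\lambda(H-D)$, and let $\beta(t)\ge\alpha'L$ for all $t$. Put $W=\sum_jJ^{\lambda\Phi(X_j(0))}$. If $N(0)+W\le J^\sigma$, then for large $J$*

$$\sup_{t\ge0}|N(t)-N(0)|\le Ch^{-4}(1+W).$$

**Proof.** See Appendix A.5. ∎

The main step uses that particle numbers are integers. Up to a small error, the energy can grow only when it is carried by one tight cluster on top of the barrier. It is then close to a perfect square, so it cannot pass upward through the values between squares.

Call the initial configuration *settled at $\alpha>0$* in either of two cases:

- It is within $o(1)$, in the maximum norm, of a saturated equilibrium for $\beta=(\alpha+o(1))L$.
- It is an independent sample from $\rho_{\alpha L}$. Conclusions then hold with probability tending to one.

Distinct particles never collide in finite time. By Proposition 5.3, a convergent annealing stage with distinct initial positions therefore ends in the first case if it is run long enough.

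**Theorem 6.2.** *Let the initial configuration be settled at $\alpha$, and let $\beta(t)\ge\alpha'L$ for all $t$, where $\alpha'>\max\{\alpha,1/H\}$. The following hold for large $J$, uniformly in $t\ge0$.*

1. *If $D<H/3$ and $D/H^2<\alpha<1/H$, then $N(t)\ge J^{1-D/H}$.*
2. *If $\alpha<1/H$ and $\alpha'>(1-\alpha D)/(H-D)$, then $N(t)=(1+o(1))N(0)=J^{1-\alpha D+o(1)}$.*
3. *If $\alpha\ge1/H$, then $|N(t)-N(0)|\le J^{o(1)}$.*

**Proof.** See Appendix A.6. ∎

**Corollary 6.3.** *Let the target be $\rho_{\rm tar}=\rho_{\beta_{\rm tar}}$ with $\beta_{\rm tar}\ge\alpha'L$. In case 1 of Theorem 6.2, at all times,*

$$\frac{N(t)}J-\rho_{\rm tar}(x<0)\ge(1-o(1))J^{-D/H},\qquad d_{\rm TV}(\hat\rho,\rho_{\rm tar})\ge\big(\tfrac12-o(1)\big)J^{-D/H}.$$

*In case 2, the error of the mode weight equals $J^{-\alpha D+o(1)}$. Hence the exponent $D/H$ in the first bound cannot be reduced.*

**Proof.** Laplace's method gives $\rho_{\rm tar}(x<0)\le J^{-\alpha'D+o(1)}$. Also $\hat\rho(x<0)\ge N(t)/(2J)$. The bounds now follow from Theorem 6.2. For fixed $\alpha'>1/H$, every $\alpha<1/H$ sufficiently close to $1/H$ satisfies the hypothesis of case 2. ∎

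**Remark 6.4.**

- For a ladder as in (A), the last rung below $\beta_c$ has $\alpha>1/(3H)>D/H^2$. Thus case 1 applies.
- Suppose the target has a deconvolution $\check\rho$ with respect to the kernel. Then $\check\rho(x<0)\le2\rho_{\rm tar}(x<0)$, so the lower bound also applies to the points as samples from $\check\rho$.
- Case 1 excludes a rung at $(1+o(1))\beta_c$. Case 3 shows that, once such a stage has settled, cooling by a further fixed factor or more changes the count by at most $J^{o(1)}$.
- The bounds concern the unweighted particles and their KDE. They do not cover importance reweighting.

## 7 Conclusion and Outlook

For the double wells and ladders considered here, the accuracy of annealed KDE points is set by the ensemble size and the ratio $D/H$. Additional running time does not help. More generally, the height that the ensemble can climb is logarithmic in its size at every bandwidth.

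Several questions remain. We do not know whether the lower bound $J^{-D/H}$ survives for schedules that linger at $\beta_c$, or how the freezing theorem extends to higher dimensions. The constant $c_d$ may not be optimal for $d\ge4$. Our sharpness results for heights use equilibria, and leave open which heights are reached from typical initial data.

## A Proofs

### A.1 Proof of Proposition 4.2

Put $s_{ij}=\log(w_j/w_i)$. Then

$$|s_{ij}|\le C\varepsilon|z_{ij}|,\qquad|s_{ij}-b_i\cdot z_{ij}|\le\tfrac12\operatorname{Lip}(\nabla\Phi)\,h\varepsilon|z_{ij}|^2 .$$

**Lemma A.1.** *If $\varepsilon\le1$, then*

$$\xi=\zeta-Sb+(\zeta\cdot b)\zeta+r=\zeta-b+\mathcal Kb+(\zeta\cdot b)\zeta+r',\tag{A.1}$$

$$\|r\|^2+\|r'\|^2\le C\varepsilon^4\sum_{i,j}\nu_{ij}(|z_{ij}|^2+|z_{ij}|^6)e^{C\varepsilon|z_{ij}|}\le C\varepsilon^4.\tag{A.2}$$

*Moreover, $\|\xi-\zeta\|\le C\varepsilon$ and $\big\langle|S_i-\sum_jP_{ij}z_{ij}z_{ij}^\top|\big\rangle\le C\varepsilon$.*

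**Proof.** Fix $i$. For $t\in[0,1]$, let $\mathbb E_t$ average over $j$ with probabilities proportional to $Q_{ij}e^{-ts_{ij}}$. The endpoints are $Q_{ij}$ and $P_{ij}$. Jensen's inequality for the normalizer, followed by Chebyshev's association inequality, gives

$$\mathbb E_t|z|^3\le\mathbb E_0\big[|z|^3e^{C\varepsilon|z|}\big]\,\mathbb E_0e^{C\varepsilon|z|}\le\mathbb E_0\big[|z|^3e^{2C\varepsilon|z|}\big].$$

The first derivative of $t\mapsto\mathbb E_tz$ is $-\operatorname{Cov}_t(z,s)$, and the second is bounded by $C\varepsilon^2\mathbb E_t|z|^3$. Since $h\le\varepsilon$,

$$\operatorname{Cov}_0(z,s)=S_ib_i-(\zeta_i\cdot b_i)\zeta_i+O(\varepsilon^2\mathbb E_0|z|^3).$$

Also $|b_j-b_i|\le C\varepsilon^2|z_{ij}|$, so

$$|(\mathcal Kb)_i-(I-S_i)b_i|\le C\varepsilon^2\mathbb E_0(|z|+|z|^3).$$

Taylor's formula, Jensen's inequality and (4.2) now give (A.1) and (A.2).

By (4.2), all $\nu$-moments of $\zeta$ and $S$ are bounded, whence $\|\xi-\zeta\|\le C\varepsilon$. The last claim follows from $|\frac d{dt}\mathbb E_tzz^\top|\le C\varepsilon\mathbb E_t|z|^3$. ∎

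*The case $\varepsilon\le1$.* We may assume $\Pi>0$. Set $Z=\|b+\zeta-\xi\|\le C\varepsilon$. Since $4\Pi=Z^2-\|b+\zeta+\xi\|^2$, we have $\|b+\zeta\|\le Z$. Together with (A.1), this gives

$$\Pi\le Z^2/4,\qquad\|\zeta\|\le Z+\|b\|,\qquad Z\le\|(2-\mathcal K)b\|+\|(\zeta\cdot b)\zeta\|+\|r'\|.\tag{A.3}$$

In particular $\|\zeta\|\le C\varepsilon$, so

$$\|(\zeta\cdot b)\zeta\|\le C\varepsilon\|\zeta\|^{1/2}\langle|\zeta|^6\rangle^{1/4}\le C\varepsilon^{3/2}.$$

By Proposition 4.1, the norm of $2-\mathcal K$ is at most $\max\{2,d-1\}$. This proves part 2, and part 1 for $\varepsilon\le1$.

*The case $\varepsilon\ge1$.* Let $\mu_{ij}=\nu_iP_{ij}$ and $Y=\sum\mu_{ij}|z_{ij}|^2\ge\|\xi\|^2$. Antisymmetry gives $\sum\nu_{ij}s_{ij}=0$. Jensen's inequality therefore yields

$$D_{\rm KL}(\mu\|\nu)=-\sum_{i,j}\mu_{ij}s_{ij}-\sum_i\nu_i\log\sum_jQ_{ij}e^{-s_{ij}}\le-\sum_{i,j}\mu_{ij}s_{ij}.$$

The inequality $\mathbb E_\mu f\le D_{\rm KL}(\mu\|\nu)+\log\mathbb E_\nu e^f$ and (4.2) imply

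$$\frac{1-\delta}2\,Y\le-\sum_{i,j}\mu_{ij}s_{ij}+\frac d2\log\frac1\delta.$$

Taking $\delta=1/2$ and using $|s|\le C\varepsilon|z|$ gives $\sqrt Y\le C\varepsilon$. Under the hypothesis of part 3, the second bound on $s$ gives

$$\frac{1-2\delta}2\,Y\le\|b\|\sqrt Y+C_\delta,\qquad\text{hence}\qquad\sqrt Y\le\frac{2\|b\|}{1-2\delta}+C_\delta .$$

Since $\Pi\le(\|b\|+\sqrt d)\sqrt Y$, parts 1 and 3 follow. ∎

### A.2 Proof of Proposition 5.3

Order the particles. For $1\le i<J$, put $g_i=X_{i+1}-X_i$ and $F_i=\int_0^1v'(X_i+tg_i)\,dt$. Then $\dot g_i=g_iF_i$. A positive gap cannot tend to zero while $F_i$ tends to a positive limit. This proves the second claim.

For existence, restrict the particles to $[-R,R]$ and put

$$g_0=X_1+R,\qquad g_J=R-X_J,\qquad F_0=v(X_1),\qquad F_J=-v(X_J).$$

The vector $g$ ranges over a simplex. Apply Brouwer's theorem to the map sending $g$ to the projection of $g+F(g)$ onto this simplex. At a fixed point, $F_i=\mu:=\max_lF_l$ whenever $g_i>0$. In particular $v(X_{i+1})-v(X_i)=\mu g_i$ for $1\le i<J$.

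If $\mu<0$, then $v(X_1)<0<v(X_J)$, which contradicts this identity. So $\mu\ge0$, and $v(X_i)$ is nondecreasing in $i$.

If $g_J>0$, then $v(X_J)=-\mu\le0$. If $g_J=0$, some particle in $[R/2,R]$ has an empty interval of length $R/(4J)$ immediately to its left. For large $R$ the rightward repulsion on it is negligible, so its velocity is strictly negative. The symmetric alternative holds at the left end.

In all cases there are $i\le j$ with $v(X_i)\ge0\ge v(X_j)$. Monotonicity makes both values zero. Hence $g_0,g_J>0$ and $\mu=0$, so all velocities vanish. The inequalities $F_i\le0$ give saturation. ∎

### A.3 Proof of Theorem 5.4

Compactness follows from Theorem 5.1(1) with $\Omega=\mathbb R$, by letting $t\to\infty$.

**Step 1: local variances.** Let $V(x)$ be the variance of $X_j/h$ under probabilities proportional to $e^{-(x-X_j)^2/2h^2}$. Then

$$v'=-U''+\frac{1-V}{\beta h^2}.$$

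The quantity $hV'(x)$ is the third central moment. It is $O(L^{3/2})$ within distance $h$ of a particle, since the normalizer is then at least $e^{-1/2}$ and there are only $J$ terms.

By Rolle's theorem or saturation, each closed interval between consecutive particles contains a point with $v'\le0$. There $V\ge1-M\beta h^2$. All but $O(L^2/h)=J^{o(1)}$ of these intervals have length at most $h/L^2$. Hence, apart from $J^{o(1)}$ indices,

$$\sum_jP_{ij}z_{ij}^2\ge V(X_i)\ge1-o(1).\tag{A.4}$$

**Step 2: test functions.** Let $\psi$ be smooth, and let $\mathcal M$ be the set of maximizers of $\varphi+\alpha U+\psi$. We claim that, if $\varphi\ge\delta>0$ on $\mathcal M$, then $\psi'$ vanishes somewhere on $\mathcal M$.

We may assume that $\psi$ has compact support. Use $\Phi=\alpha U+\psi$ and $\gamma=L$, so that $\varepsilon\to0$. A partition into intervals of length $h$ gives

$$ch\Big(\sum_jw_j\Big)^2\le E\le\Big(\sum_jw_j\Big)^2 .$$

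By (5.2), $\sqrt E=J^{m+o(1)}$ with $m=\max(\varphi+\Phi)$. By (4.3), $\nu$ concentrates on every neighbourhood of $\mathcal M$. Near $\mathcal M$ we have $w_i\le J^{m-\delta/2}$. Thus, again by (4.3), any $J^{o(1)}$ particles have $\nu$-mass $o(1)$.

Lemma A.1 and (A.4) now give $\langle(1-S)_+\rangle\to0$. Since $\langle S\rangle\le1$ by (4.1), we obtain $\langle|S-1|\rangle\to0$.

Stationarity means $\xi_i=-\beta hU'(X_i)$. Therefore $\|\zeta\|=O(\varepsilon)$, and (A.1) yields

$$\langle|\zeta-\varepsilon\psi'|\rangle=o(\varepsilon).$$

On the other hand, $\langle\zeta\psi'\rangle=O(h)=o(\varepsilon)$ by (4.4). Hence $\langle\psi'^2\rangle\to0$, which proves the claim.

**Step 3: constancy of the level.** Let $f=\varphi+\alpha U$, and let $\Omega$ be the component in the theorem. The set $\mathcal Z=\{x\in\Omega:f(x)\ge\alpha\ell\}$ contains $x_0$ and is relatively closed. We show that it is open.

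Take $x\in\mathcal Z$ and $r>0$ with $[x-3r,x+3r]\subset\Omega$. Suppose that $|y-x|\le r$ and $f(y)<\alpha\ell$. Choose $\delta>0$ such that $f(y)<\alpha\ell-\delta$ and $\alpha U\le\alpha\ell-2\delta$ on that interval. Put

$$\psi(u)=-\delta\big((u-y)/r\big)^{2k}.$$

Evaluating at $x$ shows that $\max(f+\psi)\ge\alpha\ell-\delta$. For large $k$, every maximizer therefore lies within $2r$ of $y$, differs from $y$, and has $\varphi\ge\delta$. This contradicts Step 2.

Thus $f\ge f(x_0)$ on $\Omega$. If $f(x_1)>f(x_0)$ for some $x_1\in\Omega$, the same conclusion applied at $x_1$ gives $f(x_0)\ge f(x_1)$, a contradiction. ∎

### A.4 Proof of Proposition 5.5

Fix $x_*>0$ and $\delta>0$, and let $\Lambda=\beta h$. Starting from $y_0=0$, define

$$a_k=\Lambda\big(U'(y_{k-1})+\delta\big),\qquad y_k=y_{k-1}+ha_k,$$

until $y_K\ge x_*$. Then $K=O(1/(\Lambda h))=o(\beta)$.

Take clusters of sizes $m_K=1$ and $m_{k-1}=\lceil m_ke^{a_k^2/2}\rceil$. Place them at points $x_k=x_{k-1}+hg_k$, where $(x_0,g_1,\dots,g_K)$ ranges over the box

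$$|x_0|\le h,\qquad|g_k-a_k|\le1 .$$

Uniformly on this box, $x_k-y_{k-1}=o(1)$ and $U'(x_k)\ge ch$ for $k\ge1$.

Consider the KDE at $x_k$, and measure weights relative to that of cluster $k$. The $r$-th cluster to the left has weight at most

$$2^r\exp\Big(\tfrac12\sum a_i^2-\tfrac12\big(\sum g_i\big)^2\Big),$$

where the sums run over the $r$ intervening gaps. For $r\ge2$ this is at most $e^{-cr^2\Lambda^2}$. The same bound holds for the $r$-th cluster to the right, for all $r\ge1$.

The left neighbour has weight at least $e^{a_k-1/2}$ if $g_k=a_k-1$, and at most $2e^{-a_k}$ if $g_k=a_k+1$. So the velocity of cluster $k\ge1$ is

- $-U'(x_k)+a_k/\Lambda+o(1)=\delta+o(1)>0$ on the face $g_k=a_k-1$;
- $-U'(x_k)+O(e^{-c\Lambda})<0$ on the face $g_k=a_k+1$.

At $x_0=\pm h$, the velocity of cluster $0$ has the sign of $-x_0$. The Poincaré–Miranda theorem yields an equilibrium in the box. It satisfies $U(x_K)=U(x_*)+o(1)$ and

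$$L=\tfrac12\sum_ka_k^2+O(K)=\tfrac\beta2\big(U(x_*)+\delta x_*+o(1)\big).$$

It remains to choose $\delta$ small. ∎

### A.5 Proof of Theorem 6.1

Use the function $\Phi$ of Section 6 and $\gamma=\lambda L$. Then $w_i\le1$, $\Phi'U'=\Phi'^2$ and $\sqrt{E(0)}\le W$.

Fix a small $\eta>0$, and let $N_h$ count the particles in $(-\infty,-h]$. Define

$$\Gamma=E\|\Phi'\|^2,\qquad\Sigma=J^{2\lambda G\eta}\big(J^{1-\lambda H}+N_hJ^{-\lambda(H-D)}\big)^2 .$$

Steps 1 and 2 do not use the hypothesis on $N(0)+W$.

**Step 1: dissipation.** We show that

$$\dot E\le-\Gamma+C\Sigma.\tag{A.5}$$

Since $Q_{ij}\le e^{-z_{ij}^2/2+C\varepsilon|z_{ij}|}$, splitting the sum at $|z_{ij}|=L$ gives $|\zeta_i|\le CL$. Likewise $|\xi_i|\le CL$, so all speeds are at most $C/h$.

If $\Pi>0$, then (A.3) and $\varepsilon L\to0$ yield $Z\le(2+o(1))\|b\|+2\|r'\|$. So for every fixed $\delta>0$,

$$\Pi\le(1+\delta)\|b\|^2+C_\delta\|r'\|^2 .$$

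Splitting (A.2) at $|z_{ij}|=L$ and using (4.2) gives $\|r'\|^2\le C\varepsilon^4(L^4\langle S\rangle+e^{-L^2/8})$. Choose $\delta$ with $(1+\delta)\lambda<\alpha'$. Since $h^2L^7\le1/L$, equations (4.4) and (4.5) give

$$\frac{\dot E}{2E}\le-cL\|\Phi'\|^2+\sum_{X_i\ne X_j}\nu_{ij}z_{ij}^2\left(\frac{U'(X_j)-U'(X_i)}{2(X_j-X_i)}+\frac CL\right)+Ce^{-L^2/8}.$$

Fix $r_0>0$ with $U''\le-c$ on $[-2r_0,2r_0]$, and split the sum into three parts.

- Pairs inside $[-2r_0,2r_0]$ contribute nonpositive terms.
- Pairs with $|z_{ij}|>L$ contribute $O(e^{-L^2/8})$, by (4.2).
- In every other pair, both particles lie outside $[-r_0,r_0]$. Applying (4.1) with $a_i=w_i\mathbf 1_{|X_i|>r_0}$ bounds their contribution by $C\nu(|X|>r_0)$.

Let $\mathcal F=(-\infty,x_-+\eta]\cup[x_+-\eta,\infty)$. Outside $\mathcal F$ we have $|\Phi'(x)|\ge c|x|$. On the two parts of $\mathcal F$, we have $\Phi\le D-H+G\eta$ and $\Phi\le-H+G\eta$, respectively. Pairs with $|z_{ij}|\le L$ have comparable weights, and the remaining pairs contribute at most $J^2e^{-L^2/2}$ to $E$. Therefore

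$$E\,\nu(\mathcal F)\le C\Sigma,\qquad E\,\nu(|X|>r_0)\le C\Gamma+C\Sigma .$$

Since $Ee^{-L^2/8}\le\Sigma$ and $L\to\infty$, (A.5) follows.

**Step 2: the energy grows only near perfect squares.** Let $n$ count the particles in $(-h,h)$. Pairs that involve a particle outside this interval contribute at most

$$2E\,\nu(|X|\ge h)\le Ch^{-2}\Gamma+C\Sigma$$

to $E$. For $|X_i|,|X_j|\le2h$, we have

$$w_iw_jk_{ij}\ge c,\qquad0\le1-w_iw_jk_{ij}\le Ch^{-2}(X_i^2+X_j^2).\tag{A.6}$$

The first inequality gives $n\sum_{|X_i|<h}X_i^2\le C\Gamma$. Summing the second inequality then yields

$$|E-n^2|\le Ch^{-2}\Gamma+C\Sigma.\tag{A.7}$$

Combining this with (A.5), we obtain

$$\dot E\ge0\quad\Longrightarrow\quad|E-n^2|\le C_0h^{-2}\Sigma.\tag{A.8}$$

This gives an a priori bound. Since $\lambda>1/H$ and $N_h\le J$, we have $C_0h^{-2}\Sigma\le J^{2D/H}$ for small $\eta$ and large $J$. Let $m$ be the least integer above $\sqrt{E(0)}+J^{2D/H}$. The value $m^2+m$ has distance at least $m$ from every square, so $E$ cannot cross it upward. Hence

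$$\sqrt{E(t)}\le\sqrt{E(0)}+J^{2D/H}+2\qquad\text{for all }t.\tag{A.9}$$

By (A.6), at most $C\sqrt E$ particles lie in $[-2h,2h]$ at any time.

**Step 3: counting passages.** Fix $\sigma'\in(\sigma,\lambda(H-D))$, and suppose that $N_h\le J^{\sigma'}$ on $[t_1,t_2]$. For small $\eta$, there is $\delta>0$ with $\Sigma\le J^{-3\delta}$ on this interval. By (A.8), $\sqrt E$ can increase only within $J^{-\delta}$ of an integer. Its net increase over any subinterval is therefore at most $2J^{-\delta}$.

Let $n'$ count the particles in the band $[-2h,-h]$. By (A.6),

$$\Gamma\ge ch^2n'(n+n').$$

If $n'\ge1$, then $\Sigma=o(\Gamma)$, so $\dot E\le-\Gamma/2$. Moreover, (A.7) gives

$$n'\sqrt E\le n'n+n'\sqrt{Ch^{-2}\Gamma}\le Ch^{-2}\Gamma .$$

Consequently,

$$\frac d{dt}\sqrt E\le-ch^2n'\qquad\text{whenever }n'\ge1.\tag{A.10}$$

Suppose that $N_*$ different particles pass completely through the band during $[t_1,t_2]$, in either direction. Select one passage for each. By the speed bound, each passage lasts at least $ch^2$.

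On the union of the selected time intervals, (A.10) lowers $\sqrt E$ by at least $ch^4N_*$ in total. The complement consists of at most $N_*+1$ intervals. Hence

$$ch^4N_*\le\sqrt{E(t_1)}+2J^{-\delta}(N_*+1).$$

Since $h=J^{-o(1)}$, this gives $N_*\le Ch^{-4}(1+\sqrt{E(t_1)})$.

A particle that is on different sides of $0$ at times $t_1$ and $t_2$ has either passed through the band or lies in $[-2h,0)$ at one of these times. Thus

$$|N(t_2)-N(t_1)|\le Ch^{-4}\big(1+\sqrt{E(t_1)}\big).\tag{A.11}$$

**Step 4: continuation.** Choose $\tau=ch^2$ such that no particle moves a distance $h$ in time $\tau$. Then $N_h(t')\le N(t)$ for $t\le t'\le t+\tau$.

Suppose that $N(t_1)+\sqrt{E(t_1)}=O(J^\sigma)$. Whenever (A.11) holds, it gives $N(t_2)\le J^{\sigma'}$, so the hypothesis of Step 3 extends to $t_2+\tau$. By induction, (A.11) holds for all $t_2\ge t_1$. Taking $t_1=0$ proves the theorem. ∎

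### A.6 Proof of Theorem 6.2

Put $\ell_*=\max\{H,1/\alpha\}$, and fix $\lambda\in(\max\{\alpha,1/H\},\alpha')$. We first show that

$$W\le J^{\alpha(\ell_*-H)+o(1)},\qquad N(0)\le J^{\alpha(\ell_*-D)+o(1)},\tag{A.12}$$

with equality in the second bound if $\alpha<1/H$. Note that $\lambda\Phi\le\min\{0,\alpha(U-H)\}$.

For an independent sample, Laplace's method gives $\mathbb EW\le J^{1-\alpha H+o(1)}$, and $N(0)$ is binomial with mean $J^{1-\alpha D+o(1)}$. Since $\alpha\ell_*\ge1$, the claims follow from the inequalities of Markov and Chebyshev.

In the other case, displacements of size $o(1)$ do not affect profiles, so Theorem 5.4 applies. A lake of level $\ell>H$ contains $x_+$, where $\varphi=\alpha\ell\le1$. So every level is at most $\ell_*$, and $\varphi\le\alpha(\ell_*-U)$ wherever $\varphi>0$. Now (5.2) and its version for closed sets give (A.12).

If $\alpha<1/H$, the lake through a point with $\varphi=1$ has level at least $1/\alpha>H$. Its level is therefore exactly $1/\alpha$, and it contains $x_-$. So $\varphi(x_-)=1-\alpha D$, which gives the equality. These conclusions hold for every profile, hence along the whole sequence.

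*Part 3.* Here $W\le J^{o(1)}$ and $N(0)\le J^{\alpha(H-D)+o(1)}$. Theorem 6.1 applies because $\lambda>\alpha$.

*Part 2.* Choose $\lambda>(1-\alpha D)/(H-D)$. Theorem 6.1 bounds the change of $N$ by $J^{1-\alpha H+o(1)}=o(N(0))$.

*Part 1.* By (A.9) and (A.12), $\sqrt{E(t)}\le J^{\mu+o(1)}$ for all $t$, where

$$\mu=\max\{1-\alpha H,\ 2D/H\}<1-D/H .$$

Choose $\sigma$ with

$$1-D/H<\sigma<\min\{1-\alpha D,\ \lambda(H-D)\}.$$

Then $N(0)>J^\sigma$. During a time step of length $\tau$, only particles starting in $[-h,h]$ can change sides. So $N$ changes by at most $C\sqrt E=o(J^\sigma)$ within each step.

If $N>J^\sigma$ at all multiples of $\tau$, then $N\ge(1-o(1))J^\sigma$ at all times. Otherwise, let $t_1$ be the first multiple with $N(t_1)\le J^\sigma$. Then $N\ge(1-o(1))J^\sigma$ on $[0,t_1]$. Step 4 of Appendix A.5 applies from $t_1$, and (A.11) bounds every later change by $J^{\mu+o(1)}=o(J^\sigma)$.

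In both cases $N(t)\ge(1-o(1))J^\sigma\ge J^{1-D/H}$ for all $t$. ∎
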